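# Forest-projected gradient descent for estimating piecewise-smooth parameters on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a parameter $\theta^*\in\mathbb R^p$ on the vertices of a weighted graph $G$, which may jump arbitrarily across $s$ unknown edges and has Dirichlet energy at most $R^2$ on the others. We show that $O(\log p)$ random spanning forests define a well-conditioned frame in which such a parameter is approximately piecewise constant on a union of paths. In linear and generalized linear models, projected gradient descent in this frame achieves, in polynomial time and without knowledge of $s$ or $R$, the squared error
$$\frac{\sigma^2 s}{n}\log\Big(1+\frac ps\Big)+\min_N\Big\{\frac{\sigma^2N}{n}+\frac{R^2}{\lambda_{N+1}}\Big\}$$
up to a constant not depending on $G$. Here $\lambda_j$ are the Laplacian eigenvalues. When jumps are counted by effective resistance, this is the minimax rate on every connected graph. For direct measurements we also attain Pinsker's exact constant, on every graph, whenever the first term is of lower order.

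## 1. Introduction

This paper concerns parameters on a graph that vary smoothly except across a few unknown edges. An image has shading as well as contours. A quantity measured on a road or river network drifts gradually between abrupt changes. A response may be smooth on a similarity graph that has been contaminated by false links. The classical description of such signals is the weak membrane model of Blake and Zisserman (1987) and Mumford and Shah (1989). On general graphs, optimal and efficient estimators are known for its two extremes, which are the globally smooth and the piecewise-constant signals. We treat the full model.

Let $G=(V,E)$ be a known connected graph with $p\ge2$ vertices and edge weights $w_e>0$. Its gradient and Laplacian are
$$\nabla_G\theta=\big(\sqrt{w_e}\,(\theta_u-\theta_v):e=(u,v)\in E\big),\qquad \Delta=\nabla_G^\top\nabla_G .$$
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_p$ be the eigenvalues of $\Delta$, and set $\lambda_{p+1}=\infty$. For a set of jump edges $J\subseteq E$, define
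$$\mathcal E_J(\theta)=\sum_{e\notin J}(\nabla_G\theta)_e^2,\qquad \rho(J)=\sum_{e\in J}(\nabla_G\Delta^{+}\nabla_G^\top)_{ee}.$$
Each summand of $\rho$ is $w_e$ times the effective resistance of $e$. So $\rho(J)\le|J|$ is the expected number of edges of $J$ in a weighted uniform spanning tree, and $\rho(E)=p-1$. Our parameter class is
$$\Theta(s,R)=\big\{\theta\in\mathbb R^p:\ \mathcal E_J(\theta)\le R^2\text{ for some }J\subseteq E\text{ with }\rho(J)\le s\big\}.$$
As in Xu, Fan and Negahban (2020), the data enter through a loss $\mathcal L(\theta)$ built from $n$ observations.

For regression with a well-conditioned subgaussian design and noise level $\sigma$, we give a polynomial-time estimator whose squared error is, with high probability, at most a constant multiple of
$$\mathfrak r=\frac{\sigma^2s}{n}\log\Big(1+\frac ps\Big)+\min_{1\le N\le p}\Big\{\frac{\sigma^2N}{n}+\frac{R^2}{\lambda_{N+1}}\Big\}.\tag{1}$$
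This holds whenever $s\ge1$ and $\mathfrak r\le c\sigma^2$. The constants do not depend on $G$, and the estimator knows neither $s$ nor $R$. A matching lower bound holds for every graph and all $4\le s\le p$.

For direct Gaussian measurements of $\theta^*$, we prove the sharper bound
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le(1+\epsilon)\,\mathcal P+C_\epsilon\,\sigma^2s\log\Big(1+\frac ps\Big),\tag{2}$$
where $\mathcal P$ is Pinsker's risk for the class with no jumps. Thus unknown jumps have only an additive cost, both statistically and in polynomial time.

Although (1) is a sum of two familiar rates, a vector in $\Theta(s,R)$ need not be a sum of a smooth vector and a gradient-sparse one. The jump may vary in size along $J$, and $J$ need not separate the graph. The smoother one would like to apply is that of $G\setminus J$, whose eigenvectors can be very different from those of $G$. A search over $J$ takes exponential time.

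We avoid this search by changing the representation. We draw $m$ random spanning forests of $G$, and on each forest we record $\theta$ after centering it on every tree. Together with $N$ Laplacian eigenvector coefficients, this defines a linear map $\Psi$. We run projected gradient descent on the coefficients $\Psi\theta$, where each projection is a one-dimensional changepoint problem.

The central fact is Lemma 3.4. Take *any* vector $d$ on the edges, not necessarily a gradient, and integrate it along the random forest. The result has mean squared norm at most $\|d\|^2/\lambda_{N+1}$. Restricting $\nabla_G\theta^*$ to $J$ and to its complement gives two edge vectors that are not gradients on $G$. On a forest both are gradients. The first integrates to a piecewise-constant vector, and the second to a vector that is small enough to ignore.

### 1.1. Related literature

**Piecewise-constant parameters:** The closest work is Xu, Fan and Negahban (2020). For $R=0$ and $|J|\le s$, they obtained the first term of (1) by projecting gradient steps over spanning trees. Their guarantee is the same for every choice of trees, and they left open what is gained by choosing trees at random. For direct measurements and $R=0$, Fan and Guan (2018) proved matching upper and lower bounds in terms of $\rho(J)$. This measure of sparsity also appears in Sharpnack, Krishnamurthy and Singh (2013). The reduction of a tree to a path is due to Padilla et al. (2018). Guarantees for convex penalties (Hütter and Rigollet, 2016; Wang et al., 2016) involve graph-dependent factors that can be polynomial in $p$.

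**Smooth and piecewise-smooth parameters:** With no jumps, our class is an ellipsoid, and the theory of Pinsker (1980) applies. For graphs, see Sadhanala, Wang and Tibshirani (2016) and Kirichenko and van Zanten (2018). Korostelev and Tsybakov (1993) treat images with regular boundaries. Oudshoorn (1998) showed that finitely many jumps do not change Pinsker's constant on an interval, which is the one-dimensional precedent for (2). Caroccia, Chambolle and Slepčev (2020) study continuum limits of the weak membrane energy on geometric graphs. With a general design, minimizing that energy is NP-hard (Alexeev and Ward, 2010).

**Random forests and frames:** The forests we use were studied by Avena and Gaudillière (2018). They were applied to wavelet constructions by Avena et al. (2020) and to Monte Carlo evaluation of Laplacian smoothers by Pilavcı et al. (2021). Lemma 3.4 specializes known determinantal identities, chiefly that of Mutný, Dereziński and Krause (2020), and we include a proof. Our penalty on the distance to the range of a frame is the balanced formulation of Cai, Chan and Shen (2008). The convergence argument follows Jain, Tewari and Kar (2014) and Liu and Barber (2020).

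**Our contributions:** We introduce the forest frame and use it to reduce piecewise-smooth estimation on any graph to piecewise-constant estimation on paths, with no logarithmic loss. To our knowledge, neither (1) nor (2) was known to be achievable in polynomial time on general graphs. The results also identify a concrete benefit of random trees: drawn from the right law, they carry the smoothness of a signal as well as its sparsity.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $g(s)=s\log(1+p/s)$. The function $g$ is increasing, $g(1)\ge1$, and $g(as)\le a\,g(s)$ for $a\ge1$. Running times count real arithmetic operations and eigendecompositions.

## 2. Forest-projected gradient descent algorithm

The algorithm, which we call forest-PGD, has two stages:

1. Given integers $1\le N\le p$ and $m\ge1$, draw $m$ spanning forests. From these build a frame $\Psi$ and a union of paths $T$.
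2. Given an integer sparsity $S$, a penalty $\mu>0$ and a step size $\eta$, perform $\tau$ projected gradient steps over $T$.

### 2.1. Frame construction

Put $q=\lambda_{N+1}$. For $F\subseteq E$, let $\nabla_F$ consist of the rows of $\nabla_G$ indexed by $F$. Draw $F_1,\dots,F_m$ independently, and independently of the data, from the law
$$\mathbb P[F]\ \propto\ q^{-|F|}\det(\nabla_F\nabla_F^\top).\tag{3}$$
This law is supported on forests, where isolated vertices count as trees. To sample from it, join a new vertex to all of $V$ by edges of weight $q$, draw a weighted uniform spanning tree, and delete the new vertex. If $N=p$, we take $F_i=\emptyset$.

Let $Q_F$ be the orthogonal projection that subtracts the mean on each tree of $F$, and write $Q_i=Q_{F_i}$. Let the columns of $U\in\mathbb R^{p\times N}$ be the first $N$ orthonormal eigenvectors of $\Delta$. Define
$$\Psi\theta=\big(U^\top\theta,\ m^{-1/2}Q_1\theta,\ \dots,\ m^{-1/2}Q_m\theta\big)\in\mathbb R^{N+mp},$$
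$$M=\Psi^\top\Psi=UU^\top+\frac1m\sum_{i=1}^mQ_i .$$
We always have $M\preceq2I$. We call the frame *regular* if $M\succeq I/4$, and in that case we set $\Psi^+=M^{-1}\Psi^\top$. The algorithm returns $0$ if the frame is not regular.

**Lemma 2.1.** *Let $\bar M=UU^\top+\Delta(qI+\Delta)^{-1}$. Then $\bar M\succeq I/2$, and for every $u>0$,*
$$\mathbb P\big[\|M-\bar M\|>u\big]\le2p\,e^{-mu^2/8}.$$
*In particular, the frame is regular with probability at least $1-2pe^{-m/128}$.*

With a single forest, one would have to estimate the mean on each tree. There are $\sum_jq/(q+\lambda_j)$ trees on average, and on a three-dimensional lattice this is of order $p^{1/3}N^{2/3}$ rather than $N$. With several forests, the means lost by one are recovered from the others.

Next, replace every tree of $F_i$ by the path listing its vertices in depth-first order. Call the resulting graph $T_i$. By Lemma 1 of Padilla et al. (2018),
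$$\|\nabla_{T_i}v\|_0\le2\|\nabla_{F_i}v\|_0\quad\text{for all }v\in\mathbb R^p.\tag{4}$$
Let $T$ be the disjoint union of $N$ isolated vertices and $T_1,\dots,T_m$. We regard $z=(z^{(0)},\dots,z^{(m)})\in\mathbb R^{N+mp}$ as a vector on $T$, and define
$$\mathcal Z_S=\{z:\|\nabla_Tz\|_0\le mS\}.$$
So $S$ bounds the average number of jumps per forest.

### 2.2. Projected gradient steps

Define the lifted loss
$$f(z)=\mathcal L(\Psi^+z)+\frac\mu2\|z-\Psi\Psi^+z\|^2 .\tag{5}$$
Starting from $z_0=0$, compute
$$z_t\in\operatorname*{arg\,min}_{z\in\mathcal Z_S}\big\|z-z_{t-1}+\eta\nabla f(z_{t-1})\big\|,\tag{6}$$
and return $\theta_\tau=\Psi^+z_\tau$.

The projection (6) is computed exactly by the segmentation recursion of Auger and Lawrence (1989). We list the paths of $T_1,\dots,T_m$ in a row and forbid segments that meet two paths. For each prefix and each number of jumps, we minimize over the start of the last segment.

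### 2.3. Total complexity

The recursion has $O(m^2pS)$ states with at most $p$ choices each, so a projection costs $O(m^2p^2S)$. The setup requires one eigendecomposition, one $p\times p$ inverse, and $m$ random spanning trees, which can be sampled in polynomial time (Kulkarni, 1990). For regression we will take $m=O(\log p)$, $S=O(s)$, and $\tau$ logarithmic in $n$ and the signal-to-noise ratio.

## 3. Main theorem

Fix a regular frame, and let $z^*=\Psi\theta^*$. The next two conditions are frame versions of those in Xu, Fan and Negahban (2020).

**Definition 3.1 (fRSC and fRSS).** A differentiable loss satisfies frame-restricted strong convexity and smoothness at level $S$, with constants $0<\alpha\le L$, if for all $z,z'\in\mathcal Z_S\cup\{z^*\}$,
$$\frac\alpha2\|z'-z\|^2\le f(z')-f(z)-\langle\nabla f(z),z'-z\rangle\le\frac L2\|z'-z\|^2 .$$

**Definition 3.2 (fPGB).** The loss has frame-projected gradient bound $\Phi$ at level $S$ if for all $z\in\mathcal Z_S$,
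$$|\langle\nabla\mathcal L(\theta^*),\Psi^+(z-z^*)\rangle|\le\Phi\,\|z-z^*\|.$$

In the following theorem, $\bar\theta$ is any piecewise-smooth approximation of $\theta^*$. One may simply take $\bar\theta=\theta^*$.

**Theorem 3.3.** *Fix $\theta^*,\bar\theta\in\mathbb R^p$, a set $J\subseteq E$, and an integer $s\ge\max\{\rho(J),1\}$. There is a vector $z^\circ$, determined by $\bar\theta$, $J$ and the frame, with the following properties. Write $\beta=\|z^\circ-z^*\|$.*

*(a) Over the draw of the forests,*
$$\mathbb P[z^\circ\notin\mathcal Z_{4s}]\le e^{-ms/3},\qquad \mathbb E\beta^2\le4\|\bar\theta-\theta^*\|^2+\frac{2\,\mathcal E_J(\bar\theta)}{\lambda_{N+1}}.$$

*(b) Suppose that the frame is regular, that $z^\circ\in\mathcal Z_{4s}$, and that fRSC and fRSS hold at a level $S\ge768\kappa^2s$, where $\kappa=L/\alpha$. Take $\eta=1/L$. Then for all $\tau\ge1$,*
$$f(z_\tau)\le f(z^\circ)+\tfrac L2e^{-\tau/(2\kappa)}\|z^\circ\|^2 .\tag{7}$$
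*If the loss also has fPGB $\Phi$ at level $S$, then*
$$\|\theta_\tau-\theta^*\|^2\le\frac{24\Phi^2}{\alpha^2}+32\kappa\Big(\beta^2+e^{-\tau/(2\kappa)}\|\theta^*\|^2\Big).\tag{8}$$

### 3.1. Proof overview

For a forest $F$ and $d\in\mathbb R^E$, let $\mathcal I_Fd$ be the unique vector that has mean zero on each tree and satisfies $(\nabla_G\mathcal I_Fd)_e=d_e$ for $e\in F$. Then $\mathcal I_F\nabla_G=Q_F$.

**Lemma 3.4.** *If $F$ has law (3), then for every $d\in\mathbb R^E$ and $J\subseteq E$,*
$$\mathbb E\|\mathcal I_Fd\|^2\le\frac{\|d\|^2}{q},\qquad\mathbb E\,\mathcal I_F=(qI+\Delta)^{-1}\nabla_G^\top,\qquad\mathbb E\,2^{|F\cap J|}\le e^{\rho(J)}.$$

Let $d$ equal $\nabla_G\bar\theta$ outside $J$ and $0$ on $J$, so that $\|d\|^2=\mathcal E_J(\bar\theta)$. The vector in Theorem 3.3 is
$$z^\circ=\Psi\bar\theta-\big(0,\ m^{-1/2}\mathcal I_{F_1}d,\ \dots,\ m^{-1/2}\mathcal I_{F_m}d\big).\tag{9}$$
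Its block $i\ge1$ is $m^{-1/2}\mathcal I_{F_i}(\nabla_G\bar\theta-d)$, which changes value along $F_i$ only at edges of $J$. This leads to part (a).

Part (b) uses an exchange argument on paths. It plays the role of the comparison lemma for trees in Xu, Fan and Negahban (2020).

**Lemma 3.5.** *Let $T$ be a disjoint union of paths, and let $a\ge1$ and $b\ge6a$ be integers. Let $\hat u$ be a closest point to $u$ among vectors with at most $b$ jumps on $T$. If $v$ has at most $a$ jumps, then*
$$\langle u-\hat u,\,v-\hat u\rangle\le\sqrt{12a/b}\;\|v-\hat u\|^2 .$$

Finally, the iterates have up to $mS$ jumps, but we pay statistically for only $S$. The reason is that $\Psi^+$ averages over forests, so the noise can be bounded on each forest separately. This is carried out in Appendix D.

## 4. Examples

### 4.1. Piecewise-smooth linear regression and GLM

Let $(x_i,y_i)$ be independent, and consider the loss
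$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(b(x_i^\top\theta)-y_ix_i^\top\theta\big).$$
Put $\xi_i=y_i-b'(x_i^\top\theta^*)$. We assume, for some $D\ge1$ and $\sigma>0$, that
$$\begin{gathered}\mathbb Ex_ix_i^\top=\Sigma,\qquad D^{-1}I\preceq\Sigma\preceq DI,\qquad\|x_i\|_{\psi_2}\le D,\\ D^{-1}\le b''\le D,\qquad\mathbb E[e^{u\xi_i}\mid x_i]\le e^{\sigma^2u^2/2}\ \text{ for all }u\in\mathbb R.\end{gathered}\tag{10}$$
The linear model is the case $b(u)=u^2/2$. In this subsection we fix
$$m=\lceil128\log(16p)\rceil,\qquad\mu=1,\qquad\alpha=\frac1{4D^2},\qquad L=5D^2,\qquad\eta=\frac1L,\qquad\kappa=\frac L\alpha .$$

**Proposition 4.1.** *Assume (10), fix a regular frame, and let $k>0$. There is a constant $C=C(D,k)$ such that if $n\ge C(N+g(S))$, then with probability at least $1-p^{-k}$:*

1. *fRSC and fRSS hold at level $S$ with constants $\alpha,L$;*
2. *fPGB holds at level $S$ with $\Phi^2=C\sigma^2(N+g(S))/n$;*
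3. *$n\|\theta^*\|^2\le C\big(n\sigma^2+\sum_i(y_i-b'(0))^2\big)$.*

To remove the tuning parameters, split the sample into two halves. On the first half, run forest-PGD for each $N\in\{\min(2^j,p):j\ge0\}$ and each $S=\lceil768\kappa^22^j\rceil$ with $1\le2^j\le2p$. Use $\lceil(k+2)\log_2p\rceil$ independent frames for each pair $(N,S)$, and take
$$\tau=\Big\lceil2\kappa\log\Big(n+\sigma^{-2}\sum_{i\le n/2}(y_i-b'(0))^2\Big)\Big\rceil .$$
Let $\widehat\theta$ be the output with the smallest loss on the second half.

**Corollary 4.2.** *Assume (10). Fix any $\bar\theta$, $J$, $N$ and $s\ge\max\{\rho(J),1\}$. There is a constant $C=C(D,k)$ such that if $n\ge C(N+g(s))$, then with probability at least $1-p^{-k}$,*
$$\|\widehat\theta-\theta^*\|^2\le C\Big(\|\bar\theta-\theta^*\|^2+\frac{\mathcal E_J(\bar\theta)}{\lambda_{N+1}}+\frac{\sigma^2}{n}\big(N+g(s)\big)\Big).$$
*In particular, if $\theta^*\in\Theta(s,R)$ and $\mathfrak r\le\sigma^2/C$, the error is at most $C\mathfrak r$.*

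Choosing $J$ by thresholding $\nabla_G\theta^*$ expresses this bound through the weak membrane energy. For any $\theta^*$ and $N$, the error is at most a constant times
$$\frac{\sigma^2(N+\log p)}n+\sum_{e\in E}\min\Big\{\frac{(\nabla_G\theta^*)_e^2}{\lambda_{N+1}},\ \frac{\sigma^2\log p}n\Big\},$$
provided this quantity is at most $c\sigma^2$.

The corollary also covers false links. Suppose $\theta^*$ has energy at most $R^2$ on a graph $G_0$, and $G$ is formed by adding $s$ arbitrary weighted edges. Adding edges only raises the eigenvalues. So the estimator attains the smooth rate of $G_0$, plus $\sigma^2g(s)/n$.

The rate cannot be improved on any graph.

**Proposition 4.3.** *Consider the linear model with independent $x_i\sim\mathcal N(0,I)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$. There is a universal $c>0$ such that for every $G$, $n\ge1$, $R\ge0$ and $4\le s\le p$,*
$$\inf_{\widehat\theta}\sup_{\theta^*\in\Theta(s,R)}\mathbb P\big[\|\widehat\theta-\theta^*\|^2\ge c\,\mathfrak r\big]\ge c .$$

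### 4.2. Piecewise-smooth denoising

Now let $y=\theta^*+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$. For $R>0$, define $t_*>0$ and Pinsker's risk $\mathcal P$ by
$$\sigma^2\sum_j\sqrt{\lambda_j}\big(\sqrt{t_*}-\sqrt{\lambda_j}\big)_+=R^2,\qquad\mathcal P=\sigma^2\sum_j\Big(1-\sqrt{\lambda_j/t_*}\Big)_+ .$$

**Theorem 4.4.** *Let $\epsilon\in(0,1)$. There is a constant $C_\epsilon$, depending only on $\epsilon$, such that for every $G$, $R>0$ and integer $1\le s\le p$:*

*(a) A randomized estimator, running in time polynomial in $p$, $1/\epsilon$ and $\log(2+\|y\|/\sigma)$, satisfies*
$$\sup_{\theta^*\in\Theta(s,R)}\mathbb E\|\widehat\theta-\theta^*\|^2\le(1+\epsilon)\mathcal P+C_\epsilon\sigma^2g(s).$$

*(b) Every estimator has maximum risk at least $(1-\epsilon)\mathcal P-C_\epsilon\sigma^2$ over $\Theta(s,R)$.*

Consequently, along any sequence of graphs and parameters with $\sigma^2g(s)=o(\mathcal P)$, the minimax risk is $(1+o(1))\mathcal P$, and it is attained in polynomial time. The estimator in (a) uses $s$, $R$ and $\sigma$. It applies Pinsker's filter to the residual of forest-PGD.

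## 5. Discussion

On any graph, piecewise-smooth parameters can be estimated efficiently at the minimax rate. The set of jumps is never estimated, and the output need not itself belong to $\Theta(s,R)$. This freedom is what allows us to avoid minimizing the weak membrane energy.

The proof of Lemma 3.4 is valid with any matrix in place of $\nabla_G$. The graph structure is used to turn the selected rows into paths, on which projection is tractable. It would be interesting to find other analysis operators with this property.

Our results are limited to first-order smoothness and well-conditioned designs. We do not know whether classes defined by higher powers of the Laplacian of $G\setminus J$ admit efficient minimax estimators.

## Appendix A. Properties of the random forests

If $N=p$, then $\mathcal I_F=0$ and $M=I$, and both lemmas are trivial. So assume $q<\infty$.

**Proof of Lemma 3.4.** Let $A=q^{-1}\nabla_G\nabla_G^\top$. The identity $\det(I+A)=\sum_F\det A_{FF}$ holds for all square matrices. Hence $\mathbb P[F]=\det A_{FF}/\det(I+A)$. Differentiating the identity in the entries of the matrix gives
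$$\operatorname{adj}(I+A)=\sum_{F\ne\emptyset}\operatorname{adj}(A_{FF}),\tag{11}$$
where each summand is padded with zeros.

For a forest $F$, let $Y_F$ be $(\nabla_F\nabla_F^\top)^{-1}$ padded with zeros. Then $\operatorname{adj}(A_{FF})=q\det(A_{FF})Y_F$. If $F$ is not a forest, then $A_{FF}$ is singular and positive semidefinite. Its adjugate is then positive semidefinite, with range inside $\ker A_{FF}=\ker\nabla_F^\top$. Dividing (11) by $q\det(I+A)$ therefore gives
$$\mathbb EY_F=(qI+\nabla_G\nabla_G^\top)^{-1}-Z,\qquad\text{where } Z\succeq0\text{ and }\nabla_G^\top Z=0 .$$
We have $\mathcal I_F=\nabla_G^\top Y_F$, and so $\mathcal I_F^\top\mathcal I_F=Y_F$. It follows that $\mathbb E\,\mathcal I_F^\top\mathcal I_F\preceq I/q$, and that
$$\mathbb E\,\mathcal I_F=\nabla_G^\top(qI+\nabla_G\nabla_G^\top)^{-1}=(qI+\Delta)^{-1}\nabla_G^\top .$$

For the last claim, let $P_J$ be the coordinate projection onto $J$, and put
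$$K=A(I+A)^{-1}=\nabla_G(qI+\Delta)^{-1}\nabla_G^\top\preceq\nabla_G\Delta^+\nabla_G^\top .$$
Applying the determinant identity to $(I+P_J)A$,
$$\mathbb E\,2^{|F\cap J|}=\frac{\det(I+A+P_JA)}{\det(I+A)}=\det(I+K_{JJ})\le e^{\operatorname{tr}K_{JJ}}\le e^{\rho(J)}.\qquad\blacksquare$$

**Proof of Lemma 2.1.** Since $Q_F=\mathcal I_F\nabla_G$, Lemma 3.4 gives $\mathbb EM=\bar M$. The eigenvalue of $\bar M$ on the $j$th eigenvector of $\Delta$ is at least $1$ for $j\le N$. For $j>N$ it equals $\lambda_j/(q+\lambda_j)\ge1/2$. The matrices $Q_i-\mathbb EQ_i$ are independent, centered, and of norm at most $1$. The tail bound is then the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). Taking $u=1/4$ gives regularity. $\blacksquare$

## Appendix B. Proof of Lemma 3.5

If $T$ has at most $b$ edges, then $\hat u=u$ and there is nothing to prove. Otherwise, enlarge the jump set of $\hat u$ to a set $A$ of exactly $b$ edges. Call the components of $T\setminus A$ *pieces*. Put $r=u-\hat u$ and $\delta=v-\hat u$. By optimality of $\hat u$, the residual $r$ sums to zero on every piece.

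Call a piece *split* if it contains a jump of $v$. On an unsplit piece $\delta$ is constant, so that piece contributes nothing to $\langle r,\delta\rangle$. We may thus assume that some piece is split. The jumps of $v$ divide the split pieces into at most $2a$ intervals, and $\delta$ is constant on each. Let $I$ be the interval maximizing $|I|^{-1/2}|\sum_{j\in I}r_j|$, and let $\zeta$ be this maximum. By Cauchy–Schwarz,
$$\langle r,\delta\rangle\le\sqrt{2a}\,\zeta\,\|\delta\| .\tag{12}$$

Call an edge of $A$ *free* if it is not a jump of $v$ and neither adjacent piece is split. Each jump of $v$ disqualifies at most two edges, so at least $b-2a\ge2b/3$ edges are free. Taking alternate free edges along each path gives at least $b/3\ge2$ of them, no two adjacent to a common piece.

For such an edge $e$, the vector $v$ is constant on the union $W_e$ of its two pieces. These sets are disjoint. So two of them, $W_e$ and $W_{e'}$, together carry at most $(6/b)\|\delta\|^2$ of the squared norm of $\delta$.

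Modify $\hat u$ by setting it equal to $v$ on $W_e\cup W_{e'}$. Since $r$ sums to zero on each piece, this raises the squared distance to $u$ by at most $(6/b)\|\delta\|^2$. Next, add on $I$ the mean of $r$ over $I$. The interval $I$ is disjoint from $W_e\cup W_{e'}$, so this lowers the squared distance by $\zeta^2$.

The jumps of the new vector lie in $A\setminus\{e,e'\}$ or at the two ends of $I$, so there are at most $b$. Optimality of $\hat u$ gives $\zeta^2\le(6/b)\|\delta\|^2$. Substituting in (12) proves the lemma. $\blacksquare$

## Appendix C. Proof of Theorem 3.3

**Part (a).** Define $z^\circ$ by (9). By (4), $\|\nabla_Tz^\circ\|_0\le2\sum_i|F_i\cap J|$. Lemma 3.4 and Markov's inequality give
$$\mathbb P\Big[\sum_i|F_i\cap J|>2ms\Big]\le(e/4)^{ms}\le e^{-ms/3}.$$
The same lemma gives $\mathbb E\|z^\circ-\Psi\bar\theta\|^2\le\|d\|^2/q$. Together with $\|\Psi\|^2\le2$, this proves the bound on $\mathbb E\beta^2$.

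**Part (b).** By fRSS, $z_t$ minimizes over $\mathcal Z_S$ a quadratic upper bound for $f$ that is tight at $z_{t-1}$. So $f(z_t)$ is nonincreasing.

Write $a_t=\|z_t-z^\circ\|$ and $u_t=z_{t-1}-\nabla f(z_{t-1})/L$. Apply fRSS to $(z_{t-1},z_t)$ and fRSC to $(z_{t-1},z^\circ)$, and subtract:
$$f(z_t)-f(z^\circ)\le L\langle z_{t-1}-u_t,\,z_t-z^\circ\rangle+\tfrac L2\|z_t-z_{t-1}\|^2-\tfrac\alpha2a_{t-1}^2 .$$
The inner product equals
$$\tfrac12\big(a_{t-1}^2-a_t^2-\|z_t-z_{t-1}\|^2\big)+\langle u_t-z_t,\,z^\circ-z_t\rangle .$$
By Lemma 3.5 with $a=4ms$ and $b=mS$, the last term is at most $a_t^2/(4\kappa)$. Hence
$$f(z_t)-f(z^\circ)\le\frac{L-\alpha}2a_{t-1}^2-\frac{L-\alpha/2}2a_t^2 .\tag{13}$$

If $f(z_\tau)\le f(z^\circ)$, then (7) holds. Otherwise the left side of (13) is positive for all $t\le\tau$, which gives $a_t^2\le(1-\frac1{2\kappa})a_{t-1}^2$. Iterating this and using (13) at $t=\tau$ proves (7).

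For (8), let $a=\|z_\tau-z^*\|$. The penalty in (5) has zero gradient at $z^*$. Expanding both sides of (7) around $z^*$ therefore gives
$$\tfrac\alpha2a^2-\Phi a\le\Phi\beta+\tfrac L2\beta^2+\tfrac L2e^{-\tau/(2\kappa)}\|z^\circ\|^2 .$$
We use the three bounds
$$\Phi a\le\frac\alpha4a^2+\frac{\Phi^2}\alpha,\qquad\Phi\beta\le\frac{\Phi^2}{2\alpha}+\frac L2\beta^2,\qquad\|z^\circ\|^2\le2\beta^2+4\|\theta^*\|^2 .$$
They yield $a^2\le6\Phi^2/\alpha^2+8\kappa(\beta^2+e^{-\tau/(2\kappa)}\|\theta^*\|^2)$. Finally, regularity gives $\|\theta_\tau-\theta^*\|\le2a$. $\blacksquare$

## Appendix D. Proofs for regression

We start with two lemmas that are also used in Appendix E. For a set $A$ of edges of $T_i$, define
$$K_{i,A}=\{Q_iv:\ v\text{ has no jumps on }T_i\text{ outside }A\}+\operatorname{span}(Q_i\theta^*),$$
$$h(A)=g(S)+|A|\big(1+\log(1+p/S)\big).$$

**Lemma D.1.** *For each $i$, we have $\dim K_{i,A}\le h(A)$ and $\sum_Ae^{-h(A)}\le1$. If $\delta=z-z'$ with $z,z'\in\mathcal Z_S\cup\{z^*\}$, then there are sets $A_1,\dots,A_m$ such that $Q_i\delta^{(i)}\in K_{i,A_i}$ and $\frac1m\sum_ih(A_i)\le6g(S)$.*

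*Proof.* The projection $Q_i$ annihilates vectors that are constant on each path of $T_i$. So $\dim K_{i,A}\le|A|+1\le h(A)$. Next,
$$\sum_Ae^{-h(A)}\le e^{-g(S)}\Big(1+\frac S{S+p}\Big)^p\le1,$$
because $pS/(S+p)\le g(S)$.

Let $A_i$ collect the jumps on $T_i$ of whichever of $z,z'$ lie in $\mathcal Z_S$. The average of $|A_i|$ is at most $\min(2S,p)\le3g(S)$. So the average of $h(A_i)$ is at most $g(S)+3g(S)+2g(S)$. $\blacksquare$

**Lemma D.2.** *Suppose $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Let $P_A$ be orthogonal projections of rank at most $r_A$, where $\sum_Ae^{-r_A}\le1$. Then with probability at least $1-e^{-u}$, we have $\|P_A\xi\|^2\le\sigma^2(6r_A+4u)$ for all $A$.*

*Proof.* Let $\gamma$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\|P_A\xi\|^2/(4\sigma^2)}=\mathbb Ee^{\langle P_A\gamma,\xi\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|P_A\gamma\|^2/4}\le2^{r_A/2}.$$
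Apply Markov's inequality and sum over $A$. $\blacksquare$

Let $X$ have rows $x_i^\top$, and let $\widehat\Sigma=X^\top X/n$. We use the following consequence of Vershynin (2010, Eq. (5.25)). For a fixed subspace of dimension at most $u$, with probability at least $1-2e^{-u}$, all $v,v'$ in that subspace satisfy
$$|v^\top(\widehat\Sigma-\Sigma)v'|\le C_D\big(\sqrt{u/n}+u/n\big)\|v\|\|v'\| .\tag{14}$$

**Proof of Proposition 4.1.** Put $r=N+g(S)$, and define
$$V_{i,A}=M^{-1}(\operatorname{range}U+K_{i,A}),\qquad r_A=N+h(A),\qquad a_A=\sqrt{r_A/n}.$$
Then $\dim V_{i,A}\le r_A$ and $r_A\ge\log(1+p)$.

*Step 1: bounds for pairs of forests.* Apply (14) to each space $V_{i,A}+V_{j,A'}$, with $u=C(r_A+r_{A'})$. By Lemma D.1 and $m=O(\log p)$, the total failure probability is at most $p^{-k}/2$ for large $C$. Taking $(j,A')=(i,A)$ shows that
$$\|Xv\|\le C\sqrt n\,(1+a_A)\|v\|\quad\text{for }v\in V_{i,A}.\tag{15}$$
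Moreover, for $v\in V_{i,A}$ and $v'\in V_{j,A'}$,
$$|v^\top(\widehat\Sigma-\Sigma)v'|\le C(a_A+a_{A'}+a_Aa_{A'})\|v\|\|v'\| .\tag{16}$$
When $a_A+a_{A'}\le1$, this follows from (14). Otherwise it follows from (15) and Cauchy–Schwarz.

Conditionally on $X$, apply Lemma D.2 to the spaces $XV_{i,A}$ for each $i$, and separately to $\mathbb R^n$. With probability at least $1-p^{-k}/2$, we get $\|\xi\|^2\le C\sigma^2n$, and the projection of $\xi$ onto every $XV_{i,A}$ has norm at most $C\sigma\sqrt n\min(a_A,1)$. Since $(1+a)\min(a,1)\le2a$, the bound (15) gives
$$|\xi^\top Xv|/n\le C\sigma a_A\|v\|\quad\text{for }v\in V_{i,A}.\tag{17}$$

*Step 2: averaging.* Let $\delta$ and $A_i$ be as in Lemma D.1, and put $v=\Psi^+\delta$. Then $v=\frac1m\sum_iv_i$, where
$$v_i=M^{-1}\big(U\delta^{(0)}+\sqrt m\,Q_i\delta^{(i)}\big)\in V_{i,A_i},\qquad\frac1m\sum_i\|v_i\|^2\le32\|\delta\|^2 .$$
By Cauchy–Schwarz, $\frac1m\sum_ia_{A_i}\|v_i\|\le C\sqrt{r/n}\,\|\delta\|$. Average (16) over $(i,j)$, and average (17) over $i$. For $n\ge Cr$ with $C$ large, this gives
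$$|v^\top(\widehat\Sigma-\Sigma)v|\le\frac{\|\delta\|^2}{4D},\qquad\frac{|\xi^\top Xv|}n\le C\sigma\sqrt{\frac rn}\,\|\delta\| .\tag{18}$$

*Step 3: conclusion.* Since $\nabla\mathcal L(\theta^*)=-X^\top\xi/n$, the second bound in (18) is claim 2.

For claim 1, let $\delta^\perp=\delta-\Psi v$. Then $\|\delta\|^2=\|\Psi v\|^2+\|\delta^\perp\|^2$ and $\frac14\|v\|^2\le\|\Psi v\|^2\le2\|v\|^2$. Twice the middle term in Definition 3.1 lies between
$$D^{-1}v^\top\widehat\Sigma v+\|\delta^\perp\|^2\qquad\text{and}\qquad D\,v^\top\widehat\Sigma v+\|\delta^\perp\|^2 .$$
By (18), it therefore lies between $\|\delta\|^2/(4D^2)$ and $5D^2\|\delta\|^2$.

For claim 3, take $\delta=z^*$ in (18) to get $\|X\theta^*\|^2\ge n\|\theta^*\|^2/(2D)$. The lower bound on $b''$ gives $\|X\theta^*\|\le D(\|y-b'(0)\mathbf 1\|+\|\xi\|)$. Combining these with the bound on $\|\xi\|$ finishes the proof. $\blacksquare$

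**Proof of Corollary 4.2.** We may assume $s\le p$, since $\rho(J)<p$. Round $N$ and $s$ up to the grid. This at most doubles $N+g(s)$ and does not decrease $\lambda_{N+1}$.

Call a frame for this grid point *good* if it is regular, $z^\circ\in\mathcal Z_{4s}$, and $\beta^2\le4\mathbb E\beta^2$. By Lemma 2.1, Theorem 3.3(a) and Markov's inequality, each frame is good with probability at least $1-\frac18-\frac18-\frac14=\frac12$. So some frame is good with probability at least $1-p^{-k-2}$.

Condition on the frames, and apply Proposition 4.1, with $k+2$ in place of $k$, to the first good frame. By claim 3 and the choice of $\tau$, we have $e^{-\tau/(2\kappa)}\|\theta^*\|^2\le C\sigma^2/n$. So (8) gives the stated bound for this candidate.

Now condition on all $O(\log^3p)$ candidates, and let $\mathcal L'$ be the loss on the second half. For each candidate $\theta$, apply (14) and the subgaussian tail bound in the single direction $\theta-\theta^*$. With probability at least $1-p^{-k-2}$, every candidate satisfies
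$$c\|\theta-\theta^*\|^2-\frac{C\sigma^2\log p}n\le\mathcal L'(\theta)-\mathcal L'(\theta^*)\le C\|\theta-\theta^*\|^2+\frac{C\sigma^2\log p}n .$$
Since $\log p\le g(s)$, the selected candidate obeys the same bound with a larger constant. $\blacksquare$

**Proof of Proposition 4.3.** The Kullback–Leibler divergence between the data laws at $\theta$ and $\theta'$ is $n\|\theta-\theta'\|^2/(2\sigma^2)$. Let $r\ge1$. Suppose that for every $0<a\le\sigma\sqrt{r/n}$, the class contains at least $\max(2,e^{cr})$ vectors of norm at most $a$, with mutual distances at least $a/2$. Take $a$ to be a small multiple of $\sigma\sqrt{r/n}$. The Fano and two-point bounds (Tsybakov, 2009, Theorems 2.5 and 2.2) then force a squared error of $c\sigma^2r/n$ with probability at least $c$. We find such sets for each term of (1).

For the second term, let $N$ be the largest index with $\lambda_NN\sigma^2/n\le R^2$. The minimum in (1) is then at most $3N\sigma^2/n$. The class contains the ball of radius $\sigma\sqrt{N/n}$ in the span of the first $N$ eigenvectors. A volume argument gives the required sets with $r=N$.

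For the first term, we recover the lower bound of Fan and Guan (2018). Since $\rho(E)=p-1$, at least $p/2$ vertices have incident edges of total $\rho$-weight at most $4$. Any vector supported on $\ell=\lfloor s/4\rfloor$ of these vertices lies in $\Theta(s,0)$. Form $\ell$ disjoint groups of such vertices, each of size $B=\lfloor p/(2\ell)\rfloor\ge\max(2,p/s)$. Consider vectors with one entry $a/\sqrt\ell$ in each group. By the Gilbert–Varshamov bound, there are $B^{c\ell}$ of them that differ pairwise in at least $\ell/4$ groups. This gives the required sets with $r=g(s)$. $\blacksquare$

## Appendix E. Proof of Theorem 4.4

Rescale so that $\sigma=1$, and put $x_j=\sqrt{\lambda_j/t_*}$. The definitions give
$$\frac{R^2}{t_*}=\sum_jx_j(1-x_j)_+,\qquad\mathcal P=\sum_j(1-x_j)_+=\frac{R^2}{t_*}+\sum_j(1-x_j)_+^2 .\tag{19}$$
It suffices to take $\epsilon\le1/4$ and to prove both parts with $C\epsilon$ in place of $\epsilon$. In this appendix, $C$ denotes a universal constant.

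**Part (a).**

*Step 1: the estimator.* Let $N=\#\{j:x_j<\epsilon\}$. Let $\Gamma$ be diagonal in the eigenbasis of $\Delta$, with entries $0$ for $j\le N$ and $\min(x_j,1)$ for $j>N$. Put $W=I-\Gamma$. Then
$$1\le N\le2\mathcal P,\qquad q=\lambda_{N+1}\ge\epsilon^2t_*,\qquad\operatorname{tr}W^2\le(1-\epsilon)^{-2}\sum_j(1-x_j)_+^2 .\tag{20}$$
If $N=p$, then $\widehat\theta=y$ suffices. Otherwise set $\mu=\epsilon^3$ and $m=\lceil C\mu^{-2}\log p\rceil$, and run forest-PGD with the loss
$$\mathcal L(\theta)=\tfrac12(y-\theta)^\top\Lambda(y-\theta),\qquad\Lambda=\Gamma^2+\mu UU^\top .$$
We have $\mu I\preceq\Lambda\preceq I$. So for a regular frame, fRSC and fRSS hold at every level with $\alpha=\mu/2$ and $L=4$. Take $\eta=1/L$ and $S=\lceil768\kappa^2s\rceil$, and let $\tau$ be the least integer with $e^{-\tau/(2\kappa)}\le\mu/(p+\|y\|^2)$. Put
$$\widetilde\theta=\theta_\tau+W(y-\theta_\tau).$$
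The estimator $\widehat\theta$ is the projection of $\widetilde\theta$ onto the ball of radius $2\sqrt p$ around $y$.

Fix $\theta^*\in\Theta(s,R)$ with jump set $J$, and define $d$ and $z^\circ$ by (9) with $\bar\theta=\theta^*$. Then $\|d\|\le R$ and $\mathbb E\beta^2\le R^2/q$. Let $\mathcal G$ be the event that $\|M-\bar M\|\le\mu$ and $z^\circ\in\mathcal Z_{4s}$. It depends only on the forests, and it has probability at least $1-1/p$. On $\mathcal G$ the frame is regular and $\|M^{-1}-\bar M^{-1}\|\le8\mu$. Write $\mathbb E_{\mathcal G}[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal G}]$.

On $\mathcal G$, define the noiseless objective
$$H(z)=(\Psi^+z-\theta^*)^\top\Lambda(\Psi^+z-\theta^*)+\mu\|z-\Psi\Psi^+z\|^2 .$$
It satisfies $H(z)\ge\frac\mu2\|z-z^*\|^2$.

*Step 2: the bias.* By (9), $\Psi^+(z^*-z^\circ)=M^{-1}v$, where $v=\frac1m\sum_i\mathcal I_{F_i}d$. Lemma 3.4 gives
$$\mathbb Ev=(qI+\Delta)^{-1}\nabla_G^\top d,\qquad\|\mathbb Ev\|^2\le\frac{R^2}q,\qquad\mathbb E\|v-\mathbb Ev\|^2\le\frac{R^2}{qm}.$$
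On the range of $\Gamma$ we have $\bar M=\Delta(qI+\Delta)^{-1}$. Hence $\Gamma\bar M^{-1}\mathbb Ev=\Gamma\Delta^+\nabla_G^\top d$. This vector has squared norm at most $R^2/t_*$, because $\Gamma^2\preceq\Delta/t_*$ and $\nabla_G\Delta^+\nabla_G^\top$ is a projection. So on $\mathcal G$,
$$\|\Gamma M^{-1}v\|\le\frac R{\sqrt{t_*}}+\frac{8\mu R}{\sqrt q}+4\|v-\mathbb Ev\| .$$
Also $H(z^\circ)\le\|\Gamma M^{-1}v\|^2+5\mu\beta^2$. Using $q\ge\epsilon^2t_*$, $\mu=\epsilon^3$ and $m\ge\epsilon^{-4}$, we obtain
$$\mathbb E_{\mathcal G}H(z^\circ)\le(1+C\epsilon)R^2/t_* .\tag{21}$$

*Step 3: the noise.* Let $\zeta$ be the supremum of $|\langle\xi,B\Psi^+\delta\rangle|/\|\delta\|$ over $B\in\{\Lambda,\Gamma W\}$ and nonzero $\delta\in\mathcal Z_S-\mathcal Z_S$. Both choices of $B$ have $\|B\|\le1$ and $\|B\bar M^{-1}U\|\le\mu$. Thus $\|BM^{-1}U\|\le9\mu$ on $\mathcal G$.

Fix $B$ and condition on the forests. Let $P_{i,A}$ be the projection onto $BM^{-1}K_{i,A}$. By Lemma D.2, $\|P_{i,A}\xi\|^2\le6h(A)+4Y_i$ for all $A$, where $Y_i\ge0$ and $\mathbb EY_i\le1$. Lemma D.1 and Cauchy–Schwarz give
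$$\frac{\langle\xi,B\Psi^+\delta\rangle^2}{\|\delta\|^2}\le\|(BM^{-1}U)^\top\xi\|^2+\frac{16}m\sum_i\big(6h(A_i)+4Y_i\big).$$
Therefore
$$\mathbb E_{\mathcal G}\zeta^2\le C\big(\mu^2N+g(S)\big).\tag{22}$$

*Step 4: conclusion.* Work on $\mathcal G$, and let $\delta=z_\tau-z^\circ$. The function $2f(z)$ equals $H(z)-2\langle\xi,\Lambda\Psi^+z\rangle$ plus a term not depending on $z$. So (7) gives
$$H(z_\tau)\le H(z^\circ)+2\zeta\|\delta\|+\omega,\qquad\omega=4e^{-\tau/(2\kappa)}\|z^\circ\|^2 .$$
Since $\|z^\circ\|^2\le2\beta^2+8\|y\|^2+8\|\xi\|^2$, the choice of $\tau$ ensures $\mathbb E\omega\le C(\epsilon R^2/t_*+1)$.

Next, $\|\delta\|^2\le\frac4\mu(H(z_\tau)+H(z^\circ))$, and hence
$$2\zeta\|\delta\|\le\epsilon\big(H(z_\tau)+H(z^\circ)\big)+\frac{4\zeta^2}{\epsilon\mu}.$$
Combining the last two displays,
$$H(z_\tau)+2\zeta\|\delta\|\le(1+C\epsilon)H(z^\circ)+C\Big(\omega+\frac{\zeta^2}{\epsilon\mu}\Big).\tag{23}$$

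Now $\widetilde\theta-\theta^*=W\xi+\Gamma(\theta_\tau-\theta^*)$. Expanding the square,
$$\|\widetilde\theta-\theta^*\|^2\le\|W\xi\|^2+2\langle W\xi,\Gamma(\Psi^+z^\circ-\theta^*)\rangle+2\zeta\|\delta\|+H(z_\tau).$$
The inner product has mean zero given the forests. By (19)–(23) and $g(S)\le C_\epsilon g(s)$,
$$\mathbb E_{\mathcal G}\|\widetilde\theta-\theta^*\|^2\le(1+C\epsilon)\mathcal P+C_\epsilon g(s).$$

It remains to account for the final projection. If $\|\xi\|\le2\sqrt p$, then $\theta^*$ lies in the ball, and so $\|\widehat\theta-\theta^*\|^2\le\min\{\|\widetilde\theta-\theta^*\|^2,16p\}$. In this case the complement of $\mathcal G$ contributes at most $16$ to the risk. Otherwise $\|\widehat\theta-\theta^*\|\le2\|\xi\|$, and $\mathbb E[\|\xi\|^2\mathbf 1\{\|\xi\|^2>4p\}]\le C$. This proves (a).

**Part (b).** We use Pinsker's prior, modified so that the bound is uniform in $G$. Put
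$$v_j=(1-\epsilon)\min\{(1/x_j-1)_+,\ 1/\epsilon\},$$
where $1/0=\infty$. Then
$$\frac{v_j}{1+v_j}\ge(1-\epsilon)^2(1-x_j)_+,\qquad v_j\le\frac2\epsilon(1-x_j)_+,\qquad\sum_j\lambda_jv_j\le(1-\epsilon)R^2 .$$
Let $\ell=\lceil\epsilon^{-6}\rceil$. We may assume $\mathcal P\ge\ell$, since otherwise the claim is trivial for $C_\epsilon\ge\ell$. Reset $v_j$ to zero at the $\ell$ indices with the largest $\lambda_jv_j$. Afterwards, $\lambda_jv_j\le R^2/\ell$ for all $j$.

Give $\theta$ independent $\mathcal N(0,v_j)$ coordinates in the eigenbasis. The Bayes risk is $\sum_jv_j/(1+v_j)\ge(1-\epsilon)^2\mathcal P-\ell$. Let
$$\mathcal C=\{\theta:\ \theta^\top\Delta\theta\le R^2,\ \|\theta\|^2\le4\mathcal P/\epsilon\}\subseteq\Theta(s,R).$$
By Chebyshev's inequality,
$$\mathbb P[\theta\notin\mathcal C]\le\frac2{\ell\epsilon^2}+\frac1{\mathcal P}\le3\epsilon^4 .$$
We also have $\mathbb E\|\theta\|^4\le3(2\mathcal P/\epsilon)^2$.

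Take any estimator and project it onto the convex set $\mathcal C$. This does not increase its risk at points of $\mathcal C$. By Cauchy–Schwarz, the event $\theta\notin\mathcal C$ contributes at most $C(\mathcal P/\epsilon)\sqrt{3\epsilon^4}\le C\epsilon\mathcal P$ to the Bayes risk of the projected estimator. So the maximum risk over $\mathcal C$ is at least $(1-C\epsilon)\mathcal P-\ell$. $\blacksquare$
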